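\documentclass[12pt,oneside]{amsart}
\usepackage{enumerate,amssymb,amsmath}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title[Optimal robustness for clustered data]{Optimal robustness for multivariate clustered data: exact bounds and a dimension effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{M-estimation, Clustered data, Minimax bias, Sensitivity, Efficiency}
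\subjclass[2020]{62F35, 62H12}

\begin{document}

\begin{abstract}
We ask whether checking an observation against the rest of its cluster can give robustness that no choice of weights gives. In dimension one, the unweighted median has minimax bias among all estimators in symmetric unimodal random effects models. In the Gaussian model it also has the unique influence function of least sensitivity. This last property fails in every dimension $d\ge2$, where each weighted M-estimator of finite sensitivity is beaten in both variance and sensitivity by an estimator with breakdown point $1/2$. For intra-cluster correlations up to $1/3$, we find the exact trade-off between variance and sensitivity of asymptotically linear estimators as $d\to\infty$. It is attained by deleting a greedy matching of discordant pairs in each cluster.
\end{abstract}

\maketitle

\section{Introduction}

Two optimality results underlie the robust estimation of location from independent data. \citet{Hu64} proved that the median has the smallest maximum bias. Hampel showed that Huber's M-estimators have the smallest variance under a bound on the gross-error sensitivity, with the median as the extreme case. Accounts of this theory, including its multivariate and total variation versions, are given by \citet{Hu81}, \citet{Ha86} and \citet{Ri94}.

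For clustered data, \citet{NLO07} proposed a weighted spatial median, and \citet{EBG14} studied general weighted M-estimators. The latter authors showed that weights cannot raise the asymptotic breakdown point, and that the most efficient weights can lower it severely. The unweighted estimator is thus the most robust of its family. However, every member of this family scores the observations one at a time, although each observation has correlated companions against which it could be checked. Can such checks give robustness that weights cannot? And is the conflict with efficiency due to the weights or to the clustering itself?

Robust procedures for random effects models are studied by \citet{SW97} and \citet{AY16}, among others, and \citet{Ku84} treats Hampel's problem for autoregressions. Replacing single observations inside clusters is a form of the cellwise contamination of \citet{Al09}. In that setting, \citet{Li21} use transport for the Hamming distance to show that exact linear relations between cells improve the order of the error. For independent Gaussian data, \citet{Iv26} determine the smallest replacement sensitivity of an accurate estimator up to logarithmic factors. Our questions concern exact constants for correlated observations, and we know of no earlier answer to them.

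We first reduce the sensitivity of an asymptotically linear estimator to a Lipschitz constant of its influence function. Next, we extend Huber's theorem to clustered data, and show that the median has the least sensitivity if and only if $d=1$. We then prove that Hampel's theorem does not extend: apart from the univariate unweighted median, every weighted M-estimator of finite sensitivity can be strictly improved in both criteria. Finally, we give a lower bound for the trade-off in every dimension. It is attained as $d\to\infty$ when the correlation is at most $1/3$ or the clusters have size at most two.

\section{The framework}

The data $X$ consist of $n$ clusters $X_i=(X_{i1},\dots,X_{im_i})$ with
\begin{equation}\label{model}
X_{ij}=\theta+A_i+E_{ij}\in\R^d ,
\end{equation}
where all the $A_i$ and $E_{ij}$ are independent. We put $N=\sum_im_i$ and write $\delta(X,Y)$ for the number of observations in which two data sets, or two clusters, differ. As in the replacement breakdown point of \citet{DH83}, the positions and values of the outliers may depend on the data. Probabilities are outer probabilities when necessary.

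Except in Section~\ref{sbias}, we work in the Gaussian model used in the simulations of \citet{EBG14}, with known correlation $r$.

\begin{ass}[A\ref{a21}]\label{a21} We suppose that:
\begin{enumerate}[(a)]
\item $A_i\sim N(0,rI_d)$ and $E_{ij}\sim N(0,(1-r)I_d)$, with $0<r<1$;
\item the sizes $m_i$ lie in a finite set $\cM\ne\{1\}$, and the number $n_m$ of clusters of size $m\in\cM$ satisfies $mn_m/N\to\pi_m>0$.
\end{enumerate}
\end{ass}

Let $\xi=(\xi_1,\dots,\xi_m)$ be a cluster of size $m$ for $\theta=0$, and let $p_m$ be its density. Inside expectations, functions of a cluster are evaluated at $\xi$. Put
$$
D_m=1+(m-1)r,\qquad \sigma_m^2=\frac{(1-r)D_m}{D_{m-1}},\qquad S_m(x)=\frac1{D_m}\sum_{j=1}^mx_j .
$$
Then $S_m$ is the score for $\theta$, and $\E(S_m\mid\xi_1,\dots,\xi_k)=S_k(\xi_1,\dots,\xi_k)$. Given the other observations, $\xi_j$ is Gaussian with mean $rD_{m-1}^{-1}\sum_{l\ne j}\xi_l$ and covariance $\sigma_m^2I_d$. With $Z\sim N(0,I_d)$, we also put
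$$
u(z)=z/\norm z,\qquad c_d=\E\norm Z/d,\qquad \gamma_d=2/c_d .
$$

\begin{defi}\label{d21}
A translation equivariant estimator $T=(T_n)$ is asymptotically linear, with influence function $\Psi=(\Psi_m)_{m\in\cM}$, if the $\Psi_m\in L^2(p_m)$ are centered and
$$
\sqrt N\,(T_n(X)-\theta)=\frac1{\sqrt N}\sum_{i=1}^n\Psi_{m_i}(X_i-\theta)+o_p(1).
$$
It is additive if moreover $\Psi_m(x)=\sum_j\psi_{mj}(x_j)$ for every $m$.
\end{defi}

Weighted M-estimators of location, with weights depending on the size of the cluster and the position in it, are additive under the conditions of \citet[Theorem~3.2]{EBG14}. So are weighted spatial medians, by Lemma~\ref{l31} below.

Equivariance and Le Cam's third lemma \citep[Chapter~6]{Va98} give
\begin{equation}\label{cons}
\sum_m\frac{\pi_m}m\,\E(\Psi_mS_m^T)=I_d .
\end{equation}
Let $\cC$ be the convex set of centered square integrable families satisfying \eqref{cons}. For any square integrable family $\Phi$, put
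$$
v(\Phi)=\frac1d\sum_m\frac{\pi_m}m\E\norm{\Phi_m}^2,\qquad
s(\Phi)=\frac1d\sum_m\frac{\pi_m}m\E\ip{\Phi_m}{S_m}.
$$
If $\Phi$ is equivariant under the orthogonal group of $\R^d$ and $s(\Phi)>0$, then $\Phi/s(\Phi)\in\cC$. The \emph{variance} $v(T):=v(\Psi)$ is the mean eigenvalue of the asymptotic covariance matrix. For orthogonally equivariant estimators it equals the criterion $\det^{1/d}$ of \citet{EBG14}.

The breakdown point records when the effect of replacements becomes infinite. The sensitivity records how fast this effect grows initially.

\begin{defi}\label{d22}
The sensitivity $\gamma(T)\in[0,\infty]$ is the infimum of the numbers $\gamma$ such that, for every $t>0$,
$$
\p\Big(\sup_{\delta(X,Y)\le t\sqrt N}\norm{T_n(Y)-T_n(X)}>\frac{\gamma t}{\sqrt N}\Big)\longrightarrow0 .
$$
\end{defi}

The supremum is the empirical sensitivity of \citet{Iv26} at the contamination level $t/\sqrt N$, where bias and standard error are comparable.

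\section{Asymptotic results}

For $F:(\R^d)^m\to\R^d$, let $L(F)$ be the smallest $L$ such that, for each $j$,
$$
\norm{F(x_j',x_{-j})-F(x_j,x_{-j})}\le L\quad\text{for almost every }(x_j,x_j',x_{-j}).
$$
For a family, put $L(\Psi)=\max_mL(\Psi_m)$. Null sets are removed by smoothing. If $L(F)<\infty$, then $F$ is essentially bounded, and its convolution $F^h$ with $N(0,h^2I_{md})$ satisfies
\begin{equation}\label{lip}
\norm{F^h(x)-F^h(x')}\le L(F)\,\delta(x,x')\quad\text{for all }x,x'.
\end{equation}
The derivatives of order $k$ of $F^h$ are uniformly $O(h^{-k})$, and $F^h\to F$ in $L^2(p_m)$ as $h\to0$.

We need the following lemma, proved in the Appendix. When the spatial median is not unique, we take the midpoint of the minimizers.

\begin{lem}\label{l31}
Let $w_m>0$ and $\sum_m\pi_mw_m=1$. The minimizer of $a\mapsto\sum_{i,j}w_{m_i}\norm{X_{ij}-a}$ has influence function $c_d^{-1}w_m\sum_ju(x_j)$ and sensitivity at most $\gamma_d\max_mw_m$.
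\end{lem}

\begin{theo}\label{t31} Suppose that A\ref{a21} holds.
\begin{enumerate}[1)]
\item If $T$ has influence function $\Psi$, then $\gamma(T)\ge L(\Psi)$.
\item Every $\Psi\in\cC$ with $L(\Psi)<\infty$ is the influence function of an estimator with sensitivity $L(\Psi)$ and breakdown point $\lfloor(N+1)/2\rfloor/N$.
\end{enumerate}
\end{theo}

The proof adapts two classical devices, shrinking neighborhoods \citep{Ri94} and one-step estimators \citep{Bi75}.

\begin{proof}
We take $\theta=0$.

1) Fix $m$, $j$ and $0<\tau<1$. Let $\nu$ be a law of $(x_j,x_j',x_{-j})$ with a bounded, compactly supported density. Let $\nu_0$ and $\nu_1$ be the densities of $x=(x_j,x_{-j})$ and $x'=(x_j',x_{-j})$, and put $\ve_n=\tau\sqrt N/n_m$. Independently in each cluster of size $m$, with probability $\ve_n\nu_0(X_i)/p_m(X_i)$, replace $X_{ij}$ by a draw from $\nu(dx_j'\mid x=X_i)$. This is possible for large $n$. Call the result $Y$.

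The number of replacements is binomial with mean $\tau\sqrt N$, so $\delta(X,Y)\le\sqrt N$ with probability tending to one. The clusters of size $m$ in $Y$ have density $p_m+\ve_n(\nu_1-\nu_0)$. The likelihood ratio of the law of $Y$ to that of $X$ has second moment
$$
\Big(1+\ve_n^2\int\frac{(\nu_1-\nu_0)^2}{p_m}\Big)^{n_m}=O(1).
$$
Hence the remainder in Definition~\ref{d21} is also $o_p(1)$ at $Y$. The sum $N^{-1/2}\sum_i(\Psi_{m_i}(Y_i)-\Psi_{m_i}(X_i))$ has variance $O(N^{-1/2})$, and computing its mean gives
$$
\sqrt N\,(T_n(Y)-T_n(X))\xrightarrow{p}\tau\int\big(\Psi_m(x')-\Psi_m(x)\big)\,d\nu .
$$
Letting $\tau\to1$, we see that the integral has norm at most $\gamma(T)$. Lebesgue's differentiation theorem gives the claim.

2) Let $\widetilde\Psi_m=\Psi_m^h-\E\Psi_m^h$ with $h=N^{-1/8}$, and let $\mu_n$ be the unweighted spatial median. Define
$$
T_n(Y)=\mu_n(Y)+\frac1N\sum_i\widetilde\Psi_{m_i}\big(Y_i-\mu_n(Y)\big).
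$$
By \eqref{lip}, the correction has norm at most $L(\Psi)$. So $T_n$ has the breakdown point of $\mu_n$, which is $\lfloor(N+1)/2\rfloor/N$ \citep{LR91}.

The derivative at $0$ of $a\mapsto\widetilde\Psi_m(\xi+a)$ is $O(h^{-1})$, and its mean is $\E(\widetilde\Psi_mS_m^T)\to\E(\Psi_mS_m^T)$. Taylor's formula, Chebyshev's inequality and \eqref{cons} therefore give, for each $C$ and uniformly in $\norm a\le C/\sqrt N$,
$$
\frac1N\sum_i\widetilde\Psi_{m_i}(X_i-a)=\frac1N\sum_i\Psi_{m_i}(X_i)-a+o_p(N^{-1/2}).
$$
Here the second order term is $O(h^{-2}N^{-1})=O(N^{-3/4})$. By Lemma~\ref{l31}, $\mu_n(Y)=O_p(N^{-1/2})$ uniformly over $\delta(X,Y)\le t\sqrt N$. Using \eqref{lip}, we obtain, uniformly over these $Y$,
$$
\Big\Vert T_n(Y)-\frac1N\sum_i\Psi_{m_i}(X_i)\Big\Vert\le L(\Psi)\frac{\delta(X,Y)}N+o_p(N^{-1/2}).
$$
This proves both the linear expansion and $\gamma(T)\le L(\Psi)$.
\end{proof}

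In particular, the unweighted spatial median has sensitivity exactly $\gamma_d$. Taking for $\Psi$ a truncated and normalized score shows that breakdown point $1/2$ is compatible with efficiency arbitrarily close to one, as it is for independent data. Any unavoidable conflict with efficiency must therefore be sought in the sensitivity.

\section{Optimality of the unweighted median}

\subsection{Maximum bias}\label{sbias}

In this subsection the estimator is arbitrary, and A\ref{a21} is replaced by the following conditions.

\begin{ass}[A\ref{a41}]\label{a41} In the model \eqref{model} with $d=1$, we suppose that:
\begin{enumerate}[(a)]
\item each $A_i$ and each $E_{ij}$ has an even density, nonincreasing on $[0,\infty[$;
\item the variables $X_{ij}-\theta$ have a common distribution function $F_0$;
\item $\max_{i\le n}m_i/N\to0$.
\end{enumerate}
\end{ass}

No moment is required, the dependence may vary between clusters, and the sizes may be unbounded. The \emph{maximum bias} $b_\ve(T)$ is the infimum of the $t$ such that
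$$
\sup_{\theta\in\R}\p_\theta\Big(\sup_{\delta(X,Y)\le\ve N}|T_n(Y)-\theta|>t\Big)\longrightarrow0 .
$$

\begin{theo}\label{t41}
Under A\ref{a41}, for every $0<\ve<1/2$ and every estimator $T$,
$$
b_\ve(T)\ge F_0^{-1}\big(\tfrac12+\ve\big),
$$
with equality for the unweighted median.
\end{theo}

\begin{proof}
We use the reflection coupling \citep[see][]{LR86} twice. Let $f$ be a density as in A\ref{a41}(a) and let $a>0$. Draw $W^+$ from $f(\cdot-a)$. If $W^+=z>0$, put $W^-=-z$ with probability $1-f(z+a)/f(z-a)$. In all other cases put $W^-=W^+$. For $z>0$, the density of $W^-$ is $f(z+a)$ at $z$. At $-z$ it is $f(z+a)+\{f(z-a)-f(z+a)\}=f(-z+a)$. So $W^-$ has density $f(\cdot+a)$, and
\begin{equation}\label{refl}
W^-=W^+\quad\text{or}\quad W^-=-W^+<0 .
\end{equation}

Let $t>0$ satisfy $F_0(t)<1/2+\ve$. Couple in this way the cluster centers $B_i^\pm$, distributed as $\pm t+A_i$, independently over $i$. If $B_i^-=B_i^+$, add the same errors $E_{ij}$ to both. Otherwise the two centers are opposite, and we apply the coupling again, independently over $j$, with $a=B_i^+$ and $f$ the density of $E_{ij}$. This gives samples $X^\pm$ from the model with $\theta=\pm t$, in which every pair $(X_{ij}^+,X_{ij}^-)$ satisfies \eqref{refl}. Consequently
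$$
\delta(X^+,X^-)=\sum_{i,j}\big(1_{\{X_{ij}^+>0\}}-1_{\{X_{ij}^->0\}}\big).
$$
This variable has mean $N(2F_0(t)-1)$ and variance at most $\sum_im_i^2=o(N^2)$. Since $2F_0(t)-1<2\ve$, with probability tending to one some $Y$ is within distance $\ve N$ of both samples. The value $T_n(Y)$ is at distance at least $t$ from $t$ or from $-t$. Hence $b_\ve(T)\ge t$.

Conversely, let $F_0(t)>1/2+\ve$. By the same variance bound, with probability tending to one more than $(1/2+\ve)N$ observations are at most $\theta+t$, and more than $(1/2+\ve)N$ are at least $\theta-t$. After any $\ve N$ replacements, the median still lies in $[\theta-t,\theta+t]$.
\end{proof}

Thus knowing the clusters and the whole dependence structure does not reduce the maximum bias, at any level of contamination.

\subsection{Sensitivity}

We return to A\ref{a21} and put $L_*=\inf_{\Psi\in\cC}L(\Psi)$. By Theorem~\ref{t31}, this is the infimum of the sensitivities of asymptotically linear estimators.

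\begin{theo}\label{t42} Suppose that A\ref{a21} holds.
\begin{enumerate}[1)]
\item If $d=1$, then $L_*=\gamma_1=\sqrt{2\pi}$, and the only minimizer is the influence function of the unweighted median.
\item If $d\ge2$, then $L_*<\gamma_d$.
\end{enumerate}
\end{theo}

\begin{proof}
1) We show that $L(F)\le2$ implies $\E(FS_m)\le mc_1$, with equality only if $F-\sum_j\sign(x_j)$ is almost everywhere constant. Applied to $F=2\Psi_m/L(\Psi)$, this and \eqref{cons} give the result.

Let $f_a$ be the $N(a,1-r)$ density and $g(a)=\int Ff_a^{\otimes m}$. The random effect $A$ of $\xi$ satisfies $\E(A\mid\xi)=rS_m$, so
$$
\E(FS_m)=r^{-1}\E\big[A\,1_{\{A>0\}}\,(g(A)-g(-A))\big].
$$
For $a>0$, write $f_a-f_{-a}=\tau(a)(q_+-q_-)$, where $\tau(a)>0$ and $q_\pm$ are probability densities, positive exactly on the two open half-lines. Changing one factor at a time expresses $g(a)-g(-a)$ as a sum of $m$ terms. The $j$th term is $\tau(a)$ times an average of
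$$
F(x_j^+,x_{-j})-F(x_j^-,x_{-j}),\qquad x_j^-<0<x_j^+,
$$
under a positive density on this region. Hence $g(a)-g(-a)\le2m\tau(a)$. The function $\sum_j\sign(x_j)$ gives equality for every $a$, so it maximizes $\E(FS_m)$. The maximum is $m\E|Z|=mc_1$.

For any maximizer $F$, all the displayed differences equal $2$ almost everywhere. Then $H=F-\sum_j\sign(x_j)$ satisfies $H(x_j^+,x_{-j})=H(x_j^-,x_{-j})$ almost everywhere on the region above. So $H$ depends on no $x_j$, up to null sets, and it is constant.

2) For unit vectors $e,e'$ with $c=\ip e{e'}$, put
$$
f_\ve(e,e')=\{1+\ve c(1-c)\}(e+e').
$$
The perturbation is chosen to have no first order effect on the Lipschitz constant, as stated in the next lemma (proved in the Appendix).

\begin{lem}\label{l41}
There is an absolute constant $C$ such that, for $0<\ve\le1$ and every $e'$, the range of $f_\ve(\cdot,e')$ has diameter at most $2+C\ve^2$.
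\end{lem}

Let $F_1=u$ and, for $m\ge2$,
$$
F_m(x)=\frac1{m-1}\sum_{j<l}f_\ve\big(u(x_j),u(x_l)\big).
$$
Each $x_j$ occurs in $m-1$ terms, so $L(F)\le2+C\ve^2$. Conditioning $S_m$ on a pair of observations gives $\E\ip{F_m}{S_m}=m(\E\norm Z+\ve\beta/2)$ for $m\ge2$, where
$$
\beta=\frac1{1+r}\E\big[c(1-c^2)(\norm{\xi_1}+\norm{\xi_2})\big],\qquad c=\ip{u(\xi_1)}{u(\xi_2)} .
$$
Given the two norms, the law of $c$ is a symmetric law multiplied by a factor proportional to $\exp\{r\norm{\xi_1}\norm{\xi_2}c/(1-r^2)\}$. As $d\ge2$, we have $0<|c|<1$ almost surely. Therefore $\beta>0$ and $s(F)=c_d+\beta'\ve$ with $\beta'>0$. For small $\ve$, the family $F/s(F)\in\cC$ satisfies
$$
L\big(F/s(F)\big)\le\frac{2+C\ve^2}{c_d+\beta'\ve}<\gamma_d .\qedhere
$$
\end{proof}

\begin{rmk}
Part 1) is not a consequence of exchangeability alone. For equicorrelated Gaussian clusters of size $m$ with $r<-1/m$, the function $F=\sign(\sum_jx_j)$ has $L(F)=2$ and $\E(FS_m)=c_1\sqrt{m/D_m}>mc_1$.
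\end{rmk}

\section{Relative efficiency}

\subsection{Inadmissibility of weighted M-estimators}

For independent data, no asymptotically linear estimator improves on a Huber estimator in both variance and sensitivity. Any positive intra-cluster correlation reverses this conclusion, whatever the weights and the objective function.

\begin{theo}\label{t51}
Suppose that A\ref{a21} holds, and let $T$ be additive with $\gamma(T)<\infty$. If $d=1$, suppose also that its influence function is not that of the unweighted median. Then there is an asymptotically linear estimator $T'$, with breakdown point $\lfloor(N+1)/2\rfloor/N$, such that
$$
v(T')<v(T)\qquad\text{and}\qquad\gamma(T')<\gamma(T).
$$
\end{theo}

\begin{proof}
Let $\Psi$ be the influence function of $T$ and put $2k=L(\Psi)$. The essential range of each $\psi_{mj}$ has diameter at most $2k$, so
\begin{equation}\label{add}
\E\ip{\Psi_m}{S_m}=\frac12\sum_j\E\ip{\psi_{mj}(Z)-\psi_{mj}(-Z)}Z\le mk\,\E\norm Z .
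\end{equation}
By \eqref{cons}, $2k\ge\gamma_d$. Theorem~\ref{t42} then gives $2k>L_*$ in every case considered. By Theorem~\ref{t31}, it suffices to find an element of $\cC$ with smaller $v$ and smaller $L$. Suppose that there is none.

Let $\cK$ be the convex set of families with $L\le2k$. Then $\Psi$ is the unique minimizer of $v$ on $\cC\cap\cK$. Otherwise, strict convexity would give an element of $\cC\cap\cK$ with smaller $v$, and mixing in a small amount of an element of $\cC$ with $L<2k$ would make both criteria smaller. By uniqueness, $\Psi_m$ is symmetric in its arguments and orthogonally equivariant. Averaging its additive representation over permutations and the map $x\mapsto-x$, we get $\Psi_m(x)=\sum_j\psi_m(x_j)$ with $\psi_m$ odd. In particular $\norm{\psi_m}\le k$ almost everywhere.

Averaging over the orthogonal group maps $\cK\cap\{s=1\}$ into $\cC\cap\cK$ without increasing $v$. So $\Psi$ also minimizes $v$ on $\cK\cap\{s=1\}$. The function $t\mapsto\inf\{v(\Phi):\Phi\in\cK,\ s(\Phi)=t\}$ is convex, and it is finite near $1$ because $L_*<2k$. Let $2\lambda$ be a subgradient at $1$. Then $\Psi$ minimizes $v-2\lambda s$ on $\cK$. In other words,
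\begin{equation}\label{proj}
\Psi_m\ \text{minimizes}\ \E\norm{F-\lambda S_m}^2\ \text{subject to}\ L(F)\le2k .
\end{equation}
Since $\Psi\ne0$, we have $\lambda\ne0$.

Fix $m\ge2$ in $\cM$ and write $\psi=\psi_m$. In \eqref{proj} we may replace the term $\psi(x_1)$ by any function of $x_1$ bounded by $k$. Hence $\psi(z)$ is, almost everywhere, the projection on the ball of radius $k$ of
$$
R(z)=\lambda z-(m-1)P(z),\qquad P(z)=\E\,\psi\big(rz+\sqrt{1-r^2}\,Z\big).
$$
The function $P$ is bounded, odd and real analytic. So there is an open ball $U$ centered at $0$ on which $\norm R\le k/2$, and $\psi=R$ almost everywhere on $U$.

Let $H$ be supported on $U^m$ with $\norm H\le k/4$. If two clusters differ in one observation and one of them lies in $U^m$, their values of $\Psi_m$ differ by at most $3k/2$, outside a null set. Hence $L(\Psi_m\pm H)\le2k$, and \eqref{proj} gives $\E\ip{\Psi_m-\lambda S_m}H=0$. Therefore
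$$
\sum_jR(x_j)=\frac\lambda{D_m}\sum_jx_j
$$
almost everywhere on $U^m$, and everywhere on $U^m$ by continuity. Taking all the $x_j$ equal to $z$ gives $(m-1)P(z)=\lambda(1-1/D_m)z$ on $U$. By analyticity this holds on $\R^d$. Since $\lambda\ne0$ and $D_m>1$, it contradicts the boundedness of $P$.
\end{proof}

\subsection{Computation of the trade-off}

We now measure the possible improvement. Put
$$
G_m=\min\Big\{\frac1{\sigma_m},\sqrt{\frac m{D_m}}\Big\},\qquad\text{so that}\qquad
G_m^2=\frac{1+(m-1)\min\{1,\frac r{1-r}\}}{1+(m-1)r}.
$$
We have $1\le G_m<\sqrt2$, and $G_m=1/\sigma_m$ when $r\le1/2$. For $\kappa\ge\kappa_0:=(\sum_m\pi_mG_m)^{-1}$, define
\begin{equation}\label{V}
V(\kappa)=\min\Big\{\sum_m\pi_mD_mw_m^2:\ \sum_m\pi_mw_m=1,\ \ w_m\le\kappa G_m\Big\}.
\end{equation}
The minimizer is $w_m=\min\{\lambda/D_m,\kappa G_m\}$, where $\lambda>0$ is chosen to satisfy the equality constraint.

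\begin{theo}\label{t52} Suppose that A\ref{a21} holds.
\begin{enumerate}[1)]
\item In every dimension, an asymptotically linear estimator with $\gamma(T)\le\kappa\gamma_d$ has $\kappa\ge\kappa_0$ and $v(T)\ge V(\kappa)$.
\item Suppose that $r\le1/3$ or $\max\cM=2$. Keep $r$ and $(\pi_m)$ fixed, and let $\kappa\ge\kappa_0$. There are asymptotically linear estimators $T^{(d)}$, with breakdown point $\lfloor(N+1)/2\rfloor/N$, such that
$$
\limsup_{d\to\infty}\frac{\gamma(T^{(d)})}{\gamma_d}\le\kappa,\qquad\lim_{d\to\infty}v(T^{(d)})=V(\kappa).
$$
\end{enumerate}
\end{theo}

\begin{proof}
1) We first show that, if $L(F)<\infty$,
\begin{equation}\label{slope}
\E\ip F{S_m}\le\tfrac12L(F)\,mG_m\,\E\norm Z .
\end{equation}
By smoothing, we may assume that $F$ satisfies \eqref{lip}. Since $-\xi$ has the law of $\xi$,
$$
\E\ip F{S_m}=\tfrac12\E\ip{F(\xi)-F(-\xi)}{S_m}\le\tfrac12L(F)\,m\sqrt{m/D_m}\;\E\norm Z .
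$$
Next, $S_m=\sum_j\zeta_j$, where $\zeta_j=-\nabla_j\log p_m=\sigma_m^{-2}\{\xi_j-\E(\xi_j\mid\xi_{-j})\}$. Reflecting $\xi_j$ about its conditional mean preserves the law of $\xi$, alters one observation and changes the sign of $\zeta_j$. Hence $\E\ip F{\zeta_j}\le\frac12L(F)\E\norm Z/\sigma_m$. Summing over $j$ completes the proof of \eqref{slope}.

Now put $w_m=\E\ip{\Psi_m}{S_m}/(md)$, where $\Psi$ is the influence function of $T$. Then $\sum_m\pi_mw_m=1$ by \eqref{cons}, and $w_m\le\kappa G_m$ by Theorem~\ref{t31} and \eqref{slope}. So $\kappa\ge\kappa_0$. Since $\E\norm{S_m}^2=md/D_m$, the Cauchy--Schwarz inequality gives $\E\norm{\Psi_m}^2\ge mdD_mw_m^2$. Hence $v(T)\ge V(\kappa)$.

2) Fix $0<\eta\le1$. For a cluster $x$ of size $m$, write $u_j=u(x_j)$, and call a pair $\{j,l\}$ \emph{discordant} if $|\ip{u_j}{u_l}-r|>\eta$. Go through the pairs in lexicographic order. Whenever a pair is discordant and both of its members are still present, delete both. Let $K(x)$ be the set of remaining indices, and define
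$$
F_m(x)=G_{|K(x)|}\sum_{j\in K(x)}u_j ,
$$
with $F_m(x)=0$ if $K(x)$ is empty. Although the spatial signs are multiplied by a factor that may exceed one, the Lipschitz constant is almost unchanged. This is the content of the next lemma, proved in the Appendix.

\begin{lem}\label{l51}
If $r\le1/3$ or $m\le2$, then $L(F_m)\le2+C\eta$, where $C$ depends only on $m$ and $r$.
\end{lem}

Take $\eta=d^{-1/4}$. Since $\ip{u(\xi_j)}{u(\xi_l)}=r+O_p(d^{-1/2})$ for $j\ne l$, the probability that $\xi$ has a discordant pair tends to zero. Moreover $\norm{F_m}\le\sqrt2\,m$ and $\E\norm{u(\xi_j)-\xi_j/\sqrt d}^2\to0$. Let $(w_m)$ be the minimizer in \eqref{V} and put $\Phi_m=\sqrt d\,(w_m/G_m)F_m$. Then
$$
\E\Big\Vert\Phi_m-w_m\sum_j\xi_j\Big\Vert^2=o(d),
$$
so $s(\Phi)\to1$ and $v(\Phi)\to V(\kappa)$. Also $L(\Phi)\le\kappa\sqrt d\,(2+o(1))$ and $\gamma_d\sim2\sqrt d$. The family $\Phi$ is orthogonally equivariant, and Theorem~\ref{t31} applied to $\Phi/s(\Phi)$ gives the result.
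\end{proof}

By part 1), the sensitivity of the spatial median is always within a factor $\sqrt2$ of $L_*$. For clusters of a single size $m$ and $r\le1/3$, the theorem gives $L_*/\gamma_d\to\sigma_m$, with full efficiency in the limit. So in high dimension the sensitivity is governed by the conditional standard deviation of an observation given its companions, whereas for $d=1$ it is governed by the marginal one. For unequal sizes, the most robust choice $w_m=\kappa_0G_m$ increases with $m$, while the most efficient choice $w_m\propto1/D_m$ decreases.

Some restriction on $r$ is necessary in part 2), as the following result shows. Its proof is in the Appendix.

\begin{prop}\label{p51}
If $r\ge1/2$ and $\max\cM\ge3$, then $\liminf_{d\to\infty}L_*/\gamma_d>\kappa_0$.
\end{prop}

\begin{rmk}
We have not determined the limiting trade-off when $r>1/3$ and $\max\cM\ge3$. Also, unlike Theorem~\ref{t41}, the lower bounds of this section say nothing about estimators that are not asymptotically linear, such as the halfspace median for $d\ge2$.
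\end{rmk}

\subsection{Numerical results}

Let $V_{\rm add}$ be defined by \eqref{V} with every $G_m$ replaced by $1$. Using \eqref{add} in place of \eqref{slope} shows that $V_{\rm add}$ is a lower bound for additive estimators. By Lemma~\ref{l31}, weighted spatial medians attain it as $d\to\infty$.

Table~\ref{tab1} evaluates both curves for $r=0.2$, with the proportions of the first three configurations of \citet{EBG14}:
\begin{enumerate}
\item C1: $\pi_4=0.36$ and $\pi_{64}=0.64$;
\item C2: $\pi_4=0.2$ and $\pi_{16}=0.8$;
\item C3: $\pi_4=\pi_8=0.08$ and $\pi_{12}=0.84$.
\end{enumerate}
The efficient variance is $v_{\rm eff}=(\sum_m\pi_m/D_m)^{-1}$. We denote by $\kappa_{\rm eff}$ and $\kappa_{\rm eff}^{\rm add}$ the smallest $\kappa$ at which $V$ and $V_{\rm add}$ reach it.

\begin{table}[ht]
\centering
\caption{Limiting trade-off as $d\to\infty$ for $r=0.2$, computed from \eqref{V}}\label{tab1}
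\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l||cc||cc||ccc|}
\hline
&$\kappa_0$&$V(\kappa_0)$&$V(1)$&$V_{\rm add}(1)$&$v_{\rm eff}$&$\kappa_{\rm eff}$&$\kappa_{\rm eff}^{\rm add}$\\\hline
C1&0.920&9.610&8.891&9.280&3.676&2.197&2.297\\
C2&0.925&3.552&3.477&3.520&3.077&1.839&1.923\\
C3&0.927&3.017&2.989&3.008&2.892&1.728&1.807\\\hline
\end{tabular}
\end{table}

In these configurations, checks within clusters reduce the least sensitivity by 7 to 8 percent. They remove little of the conflict with efficiency. For C1, reaching the efficient variance requires about $2.2$ times the sensitivity of the unweighted spatial median, against $2.3$ with weights alone. Thus the conflict found by \citet{EBG14} can be avoided for the breakdown point, but for the sensitivity it affects every asymptotically linear estimator.

\appendix
\section{Proof of the auxiliary results}

\subsection{Proof of Lemma~\ref{l31}}
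Take $\theta=0$ and put
$$
Q_Y(h)=\sum_{i,j}w_{m_i}\big(\norm{Y_{ij}-h/\sqrt N}-\norm{Y_{ij}}\big),\qquad
h_n=\frac1{c_d\sqrt N}\sum_{i,j}w_{m_i}u(X_{ij}).
$$
Fixing the cluster size and the position splits the data into finitely many i.i.d.\ samples. The Hessian of $a\mapsto\E\norm{Z-a}$ at $0$ is $c_dI_d$. We add, over these samples, the usual quadratic expansions of a convex criterion \citep{Ni92}. This gives, uniformly on compact sets,
$$
Q_X(h)=\tfrac12c_d\big(\norm{h-h_n}^2-\norm{h_n}^2\big)+o_p(1),\qquad h_n=O_p(1).
$$
If $\delta(X,Y)\le t\sqrt N$, then $Q_Y-Q_X$ is Lipschitz with constant $\ell=2t\max_mw_m$. Let $R'>R>\ell/c_d$. Uniformly over these $Y$ and over unit vectors $e$,
$$
Q_Y(h_n+R'e)-Q_Y(h_n+Re)\ge(c_dR-\ell)(R'-R)+o_p(1).
$$
By convexity, with probability tending to one, all minimizers of all these $Q_Y$ lie within $R'$ of $h_n$. The case $t=0$ gives the linear expansion, and the case $t>0$ then gives the bound on the sensitivity.

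\subsection{Proof of Lemma~\ref{l41}}
Fix $e'$ and put $H(e)=c(1-c)(e+e')$, where $c=\ip e{e'}$. Then
$$
\ip e{H(e)}=c(1-c^2)=\ip e{H(-e)} .
$$
So $J(e_1,e_2)=\ip{e_1-e_2}{H(e_1)-H(e_2)}$ vanishes when $e_2=-e_1$. On the unit sphere, $H$ is bounded and Lipschitz with absolute constants. Hence $|J|\le C_1y$, where $y=\norm{e_1+e_2}$. Since $\norm{e_1-e_2}^2=4-y^2$,
$$
\norm{f_\ve(e_1,e')-f_\ve(e_2,e')}^2\le4-y^2+2C_1\ve y+C_2\ve^2\le4+(C_1^2+C_2)\ve^2 .
$$

\subsection{Proof of Lemma~\ref{l51}}
Let $x$ and $x'$ differ only at the index $j$. Let $K_0$ be the set that remains when the deletion procedure is started from $\{1,\dots,m\}\setminus\{j\}$. It is the same for $x$ and $x'$, and so are the vectors that it indexes.

We claim that $K(x)$ differs from $K_0$ by exactly one element. This is the alternating path property of greedy matchings, used by \citet{KVV90}. To see it, run the two procedures together, and suppose that the current sets are $B$ and $B\cup\{a\}$, in either order. A discordant pair inside $B$ is deleted from both. A discordant pair $\{a,b\}$ with $b\in B$ is deleted from the larger set only, which leaves $B$ and $B\setminus\{b\}$. Any other pair changes nothing. This proves the claim, which also holds for $x'$.

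None of $K_0$, $K(x)$ and $K(x')$ contains a discordant pair. So, within each of these sets, the inner products of distinct vectors are $r+O(\eta)$. Up to exchanging $x$ and $x'$, there are three cases.

1) \emph{Two additions:} $K(x)=K_0\cup\{a\}$ and $K(x')=K_0\cup\{b\}$, both of size $k$. Then $F_m(x)-F_m(x')=G_k(u_a-u_b')$, where $u_b'=u(x_b')$. The vector $z=rD_{k-1}^{-1}\sum_{l\in K_0}u_l$ satisfies
$$
\norm{u_a-z}^2=1-\frac{(k-1)r^2}{D_{k-1}}+O(\eta)=\sigma_k^2+O(\eta),
$$
and likewise for $u_b'$. So the difference has norm at most $2G_k\sigma_k+O(\eta)\le2+O(\eta)$.

2) \emph{Two removals:} $K(x)=K_0\setminus\{a\}$ and $K(x')=K_0\setminus\{b\}$, both of size $k$. If $a=b$, the difference is zero. Otherwise it is $G_k(u_b-u_a)$, with squared norm $2(1-r)G_k^2+O(\eta)$. This is at most $2+O(\eta)$, because $\sigma_k^2\ge1-r$.

3) \emph{One of each:} $K(x)=K_0\cup\{a\}$, of size $k\ge2$, and $K(x')=K_0\setminus\{b\}$. If $k=2$, the difference is $G_2(u_a+u_b)$, with squared norm $2(1+r)G_2^2+O(\eta)\le4+O(\eta)$. If $k\ge3$, then $r\le1/3$ and the difference is
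$$
G_k(u_a+u_b)+(G_k-G_{k-2})\sum_{l\in K(x')}u_l .
$$
All these indices lie in $K(x)$. Put $t=D_k/r\ge k+2$ and
$$
\alpha=\sqrt{1-r}\,G_k=\sqrt{1-\frac1t},\qquad\beta=\sqrt{1-r}\,G_{k-2}=\sqrt{1-\frac1{t-2}} .
$$
The squared norm of the difference is $Q+O(\eta)$, where
\begin{align*}
(1-r)Q&=2(1+r)\alpha^2+r(k-2)\big\{4\alpha(\alpha-\beta)+(t-2)(\alpha-\beta)^2\big\}\\
&=2(1+r)\alpha^2+r(k-2)\big\{2(\alpha^2-\beta^2)+t(\alpha-\beta)^2\big\}.
\end{align*}
Now $\alpha^2-\beta^2=2/\{t(t-2)\}$ and
$$
t(\alpha-\beta)^2\le\frac{t(\alpha^2-\beta^2)^2}{4\beta^2}=\frac1{t(t-2)(t-3)}\le\frac1{t(t-2)} .
$$
Since $k-2\le t-2$, we obtain
$$
(1-r)Q\le2(1+r)\Big(1-\frac1t\Big)+\frac{5r}t\le2(1+r).
$$
As $r\le1/3$, this gives $Q\le4$. All the error terms depend only on $m$ and $r$, and the lemma follows.

\subsection{Proof of Proposition~\ref{p51}}
Otherwise there are, along a sequence of dimensions, families $\Psi\in\cC$ with $L(\Psi)/\gamma_d\to\kappa_0$. In the notation of the proof of Theorem~\ref{t52}, we have $w_m\le(\kappa_0+o(1))G_m$ and $\sum_m\pi_mw_m=1$. Hence $w_m\to\kappa_0G_m$ for every $m$.

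Fix $m\ge3$ in $\cM$, and note that $G_m=\sqrt{m/D_m}$. Rescaling $\Psi_m$, smoothing it and taking its odd part gives an odd function $F$ with
$$
\norm{F(x)-F(x')}\le2\delta(x,x'),\qquad\E\ip F{S_m}\ge(1-o(1))\,m\,\E\norm{S_m}.
$$
The first inequality implies $\norm F\le m$. Since $\norm{S_m}/\sqrt d$ tends to a positive constant in probability, the second gives $F(\xi)=me+o_p(1)$, where $e=u(S_m(\xi))$.

The cluster $y=(-\xi_1,\xi_2,\dots,\xi_m)$ is at distance $1$ from $\xi$ and $m-1$ from $-\xi$. Thus $F(y)$ is within $2+o_p(1)$ of $me$ and within $2(m-1)+o_p(1)$ of $-me$. This forces $F(y)=(m-2)e+o_p(1)$.

Let $\xi'$ be obtained by reflecting $\xi_1$ about its conditional mean, and put $e'=u(S_m(\xi'))$. As $\xi'$ has the law of $\xi$, we have $F(\xi')=me'+o_p(1)$. Since $\delta(\xi',y)\le1$,
$$
4+o_p(1)\ge\norm{me'-(m-2)e}^2=4+m(m-2)\norm{e-e'}^2 .
$$
But $\norm{e-e'}\to2\sigma_m/\sqrt{mD_m}>0$ in probability, by the law of large numbers. This is a contradiction.

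\end{document}
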